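# Exact Controllability of Networks of Strings from a Single Node for Almost Every Small Time-Variation of the Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of vibrating strings with time-independent loads is not exactly controllable by a nodal force if it has more strings than unclamped nodes. We show that this obstruction disappears when the loads vary in time. For every finite connected network and every unclamped node there is a time $T$ with the following property. If a smooth loading is close to a given static one and varies slowly, then after adding an arbitrarily small smooth random series, the linear network is almost surely exactly controllable in the energy space, in time $T$, by one $L^2$ force at that node. The time does not depend on the amplitude of the series, and no condition is placed on the lengths or on the cycles. We obtain neither the minimal time nor a bound on the control cost. As an application, for periodic continuations of these loadings, the time-domain decomposition of Lagnese and Leugering for linear-quadratic tracking with a single control contracts at a rate independent of the number of subintervals.

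## 1. Introduction

The number of actuators needed to control waves on a network has been studied for more than three decades. A tree of strings is exactly controllable if all simple nodes but one carry a control [18, 23]. For constant coefficients, exact boundary controllability fails as soon as the network contains a cycle or two uncontrolled clamped ends; see [3, 10, 18]. The cause is interference: at suitable high frequencies, waves on neighboring strings almost cancel at the nodes and remain trapped. With a single control, one therefore obtains controllability only in smaller spaces, which depend on Diophantine properties of the lengths [10, 19]. To reach the energy space, one adds controls that cut the cycles [2]. We refer to [1] for a geometric condition for distributed controls and to [8] for frequency-domain criteria. These results concern time-independent coefficients.

Krug, Leugering, Martin, Schmidt, and Weninger [16] extend the time-domain decomposition of [17] to hyperbolic systems whose coefficients depend on space and time. Their guiding example is a star of strings under a spatio-temporal axial loading, with controls at all simple nodes but one. Their convergence proof for the semilinear case also needs distributed controls, and it gives no rate. In that work, time dependence is a difficulty to be overcome. Here we ask whether it can take the place of the actuators.

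For linear dynamics it can. We prove that a small random time-variation of the loads almost surely makes any finite connected network exactly controllable from any one unclamped node (Theorem 1). The variation is fixed in advance, does not depend on the data, and vanishes at the nodes. It works by destroying the phase relations between different routes through the network. At high frequencies, energy then moves like the Markov chain of squared scattering coefficients known from quantum graphs [15], and this chain always finds the controlled node.

We know of no earlier result of this kind for networks. The closest one is due to Castro [7], who controls a single string from a moving interior point. In the opposite direction, time-dependent coupling terms can increase the control time [9].

Several ideas in the proof come from elsewhere. The compactness of the coupling terms goes back to [21], and the passage from decay to controllability is Russell's principle [22]. Our moment estimate adapts the trace method for random graphs [6], in particular the exclusion of two nearby short cycles in [4, 20]. Cancellations in words are counted as in [13], and we use the folded graphs of [24]. Perturbing an orbit at a point that it visits only once is familiar from [14]. High-frequency gaps for composition operators were obtained by other methods in [5, 11], and traces of transfer operators with smooth random phases are studied in [12].

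Section 2 contains the model and the main theorem. In Section 3, we reduce the dynamics to maps of the time axis. Section 4 shows that their orbits rarely return, and Section 5 deduces decay at high frequencies. In Section 6, we remove the remaining finite-dimensional obstruction. Section 7 treats time-domain decomposition, and Section 8 concludes.

## 2. Problem Statement

Let $G$ be a finite connected graph whose edges are strings $[0,L_i]$, $i=1,\dots,m$. Loops and multiple edges are allowed. Some of the simple nodes, possibly none, are *clamped*. All other nodes are *free*, and we fix a free node $\nu_0$. We write $e\sim\nu$ for the string ends at a node $\nu$ and $\partial_e$ for the derivative pointing into the string. For a smooth positive loading $c=(c_i(t,x))$, consider

$$\partial_{tt}w_i-\partial_x(c_i\partial_xw_i)=0,\qquad i=1,\dots,m,\tag{1a}$$

$$w\text{ is continuous at all nodes and vanishes at the clamped ones},\tag{1b}$$

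$$\sum_{e\sim\nu}c_e\partial_ew=\begin{cases}-v(t),&\nu=\nu_0,\\0,&\nu\ne\nu_0\text{ free}.\end{cases}\tag{1c}$$

The state $y=(w,\partial_tw)$ lies in $\mathcal H=V\times L^2(G)$, where $V$ consists of the piecewise $H^1$ functions satisfying (1b). The system is *exactly controllable* on $[0,T]$ if any $y(0)\in\mathcal H$ can be steered to any $y(T)\in\mathcal H$ by some $v\in L^2(0,T)$.

Fix a nonnegative $\psi\in C_c^\infty((-2,2)^2)$ that is even in its first variable, is positive on $[-1,1]^2$, and satisfies $\sum_{l\in\mathbb Z^2}\psi(\cdot-l)=1$. A *bump of level* $j\ge1$ on string $i$ is a function
$$\psi_\lambda(t,x)=\psi(2^j(t,x)-l),\qquad\lambda=(i,j,l),\quad l\in\mathbb Z^2,$$
whose support lies in $\mathbb R\times(0,L_i)$. Let the $\omega_\lambda$ be independent random variables with a common density in $C_c^\infty(-1,1)$. We consider

$$c=\bar c+\sigma\sum_{\lambda=(i,j,l)}j^{-j}\omega_\lambda\psi_\lambda.\tag{2}$$

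Every derivative of $c-\bar c$ is $O(\sigma)$, uniformly in $\omega$. We fix a smooth positive static loading $c^0=(c^0_i(x))$.

**Assumption 1.** *The loading $\bar c$ is smooth on each $\mathbb R\times[0,L_i]$, with bounded derivatives of all orders. Moreover, $|\bar c-c^0|\le\delta_0$, $|\partial_t\bar c|\le\delta_0$, and $0<\sigma\le\delta_0$.*

**Theorem 1.** *There are $\delta_0>0$ and $T>0$, depending only on the network, $\nu_0$, $c^0$, and $\psi$, such that for all $\bar c$ and $\sigma$ satisfying Assumption 1, system (1) with the loading (2) is almost surely exactly controllable on $[0,T]$.*

In particular, every such $\bar c$, including $c^0$, is a $C^\infty$ limit of loadings that are controllable in the same time $T$. For comparison, we record the classical obstruction in a form that covers variable coefficients.

**Proposition 1.** *If $c$ does not depend on $t$ and $m$ exceeds the number of free nodes, then (1) is not exactly controllable in any time.*

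*Proof.* Let $a_i=\sqrt{c_i}$. By Dirichlet's approximation theorem, there is a sequence $\xi\to\infty$ along which $\xi\int_0^{L_i}a_i^{-1}\to0$ modulo $\pi$ for all $i$. The solution of $-(c_i\varphi_i')'=\xi^2\varphi_i$ with $\varphi_i(0)=0$ and $\varphi_i'(0)=\xi$ is
$$\varphi_i(x)=a_i(0)^{3/2}a_i(x)^{-1/2}\sin\Big(\xi\int_0^xa_i^{-1}\Big)+O(1/\xi).$$
By counting equations, there is a unit vector $(\alpha_i)$ such that $\varphi=(\alpha_i\varphi_i)$ satisfies (1c) with $v=0$. The norm $\|\varphi\|_{L^2}$ is bounded above and away from zero, and the end values of $\varphi$ tend to zero.

For a solution starting from rest, $Y=\int_Gw\varphi$ satisfies $Y''+\xi^2Y=-\sum_e\varphi\,c_e\partial_ew$, where the sum is over all string ends. The traces $\partial_ew$ are bounded in $L^2(0,T)$ by $C\|v\|$; see Section 3. Hence $|Y'(T)|\le o(1)\|v\|$. The targets $(0,\varphi)$ thus cannot be reached with bounded cost, and the open mapping theorem gives the claim. $\square$

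**Example 1** (A star of strings). Take the undamped star of [16, Example 2] with $m\ge3$ strings. Keep the control at one simple node and clamp all the others. By Proposition 1, no static loading makes this star exactly controllable. By Theorem 1, almost every loading (2) does, even if all strings have the same length and the same constant load $\bar c=c^0$.

## 3. Reduction to Transit Maps

Put $a=\sqrt c$ and $z^\pm=\sqrt a\,(\partial_tw\mp a\partial_xw)$. Then (1a) becomes

$$(\partial_t\pm a\partial_x)z^\pm=\frac{\partial_ta}{a}z^\pm-\frac{\partial_ta\mp a\partial_xa}{2a}z^\mp.\tag{3}$$

To include a damper, we write $v=-\gamma\,\partial_tw(\nu_0)+\tilde v$ with $\gamma\in\{0,1\}$. The waves leaving and entering $\nu_0$ are then related by

$$z_e^{\rm out}=-z_e^{\rm in}+2\sqrt{a_e}\;\frac{\sum_{e'\sim\nu_0}\sqrt{a_{e'}}\,z^{\rm in}_{e'}+\tilde v}{\sum_{e'\sim\nu_0}a_{e'}+\gamma}.\tag{4}$$

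At the other free nodes, the same formula holds with $\gamma=\tilde v=0$. At clamped nodes, $z^{\rm out}=-z^{\rm in}$.

We use the standard consequences of the method of characteristics. The system, also with a source term, is well posed in $L^2$ and in $L^\infty$, has $L^2$ traces at the nodes, and has finite speed of propagation. Zero initial data and $v\in C_c^\infty(0,T)$ give a solution that is smooth on each string and depends smoothly on each finite set of the $\omega_\lambda$.

The *principal system* is obtained by omitting the last term of (3).

**Lemma 1.** *On bounded time intervals, the following statements hold.*

*(i) For $\tilde v=0$, the evolution operators of (3), (4) and of the principal system differ by a compact operator on $L^2$.*

*(ii) If the initial data vanish and $|\tilde v|\le1$ is supported in an interval of length $\eta$, the two solutions differ by $O(\eta)$ in $L^\infty$.*

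*Proof.* Let $Nz$ denote the omitted term. Let $z^{(0)}$ be the principal solution, and let $z^{(1)}$ solve the principal system with zero data and source $Nz^{(0)}$.

The value $z^{(1)}(t,x)$ is a finite sum of integrals along characteristic segments. Each integrand is a bounded multiple of the component of $z^{(0)}$ that travels in the opposite direction. This component is a finite sum of bounded multiples of the data at the feet of broken characteristics. Since the two directions are transversal, each foot is a piecewise bi-Lipschitz function of the integration variable. Thus $z^{(1)}(t,\cdot)$ is the image of the data under an integral operator whose kernel is bounded uniformly in $t$.

This gives a uniform Hilbert–Schmidt bound in case (i) and the bound $O(\eta)$ in case (ii). Both bounds pass to $z-z^{(0)}-z^{(1)}$ by Duhamel's formula, since this function solves the full system with source $Nz^{(1)}$. $\square$

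A *channel* is a string with a direction, so there are $d=2m$ channels. A *ray* is a characteristic that crosses a channel. If it enters channel $k$ at time $t$, it leaves at a time $\theta_k(t)$. Differentiating $dt/dx=\pm1/a$ gives $\log\theta_k'=-\int(\partial_ta/a)\,dt$ along the ray. For small $\delta_0$, we therefore have

$$0<\tau_-\le\theta_k(t)-t\le\tau_+,\qquad|\log\theta_k'|\le\delta:=C\delta_0,\tag{5}$$

with constants independent of $\bar c$, $\sigma$, and $\omega$. The second bound also holds for partial crossings. In the principal system, one crossing multiplies the amplitude by $1/\theta_k'$.

Now take $\gamma=1$ and $\tilde v=0$. Let $S_{k'k}(t)$ be the nodal coefficient from channel $k$ into channel $k'$. It does not depend on $\omega$. A crossing followed by scattering acts on the entering signals $z\in L^2(\mathbb R;\mathbb C^d)$ by

$$(\mathcal Uz)_{k'}(t)=\sum_kS_{k'k}(t)\,(\theta_k^{-1})'(t)\,z_k(\theta_k^{-1}t),\qquad(\mathcal U^*z)_k(t)=\sum_{k'}S_{k'k}(\theta_kt)\,z_{k'}(\theta_kt).\tag{6}$$

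Let $P^0(k,k')=|S_{k'k}|^2$ for the loading $c^0$. By (4), the row sums of $P^0$ equal one, except that they are smaller for the channels ending at $\nu_0$.

From every channel, a chain of positive entries leads to such a row. To see this, consider the walk on channels that turns back at simple nodes and otherwise leaves through a uniformly chosen different string end. It is doubly stochastic, so its communicating classes are closed. If a class visits a node, it uses every string at that node, and hence visits all neighboring nodes. By connectedness, it visits $\nu_0$. Until then, all its steps have positive entries in $P^0$.

It follows that $P^0$ has spectral radius less than one. Choose a matrix $P^1$ with strictly larger entries and spectral radius $\varrho^2<1$. Let $\pi$ be its positive right eigenvector. Then $P(k,k')=P^1(k,k')\pi_{k'}/(\varrho^2\pi_k)$ is a stochastic matrix. We fix $\delta_0$ so small that

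$$e^{2\delta}|S_{k'k}(t)|^2\le\varrho^2P(k,k')\frac{\pi_k}{\pi_{k'}},\qquad\delta\le\min\Big\{\log2,\frac{|\log\varrho|}{100}\Big\}.\tag{7}$$

A word $u=g_n\cdots g_1$ in the letters $\theta_k^{\pm1}$ and a starting time $t$ determine an *orbit* $t_0=t$, $t_i=g_i(t_{i-1})$. They also determine $n$ rays, one for each letter, traversed forward or backward.

**Lemma 2.** *There is $C_0$ such that the following holds for large $j$. Take finitely many words with starting times, of total length at most $n$, where $n\le j^2$ and $e^{\delta n}\le j^{j/2}$. List their rays with multiplicity. Suppose that one ray $R$, belonging to the word $u$ with starting time $t$, enters its channel at least $C_02^{-j}$ away from all other listed rays in that channel.*

*Then there is a bump $\psi_\lambda$ of level $j$ that meets $R$ and has the following property. For all values of the variables of level $j$, the other variables being unchanged,*
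$$|\partial u(t)/\partial\omega_\lambda|\ge C_0^{-1}\sigma e^{-\delta n}(2j)^{-j},$$
*and the end points of the other orbits do not depend on $\omega_\lambda$.*

*Proof.* We use the maximum norm in $(t,x)$. For large $C_0$, the other rays in the channel of $R$ stay more than $4\cdot2^{-j}$ away from $R$. A ray in the opposite channel comes this close only over an $x$-interval of length $O(2^{-j})$. Since $n\le j^2$, some point of $R$ in the middle third of the string has distance more than $4\cdot2^{-j}$ from all other rays. Take the bump whose center is nearest to this point.

Changing the variables of level $j$ moves all rays by $O(ne^{\delta n}j^{-j})=o(2^{-j})$. Hence the other rays always avoid the bump, while $\psi_\lambda$ is bounded below on a piece of $R$ of length comparable to $2^{-j}$. The derivative of $1/a$ with respect to $\omega_\lambda$ is $-\sigma j^{-j}\psi_\lambda/(2a^3)$, which has one sign. The linearized characteristic equation and the chain rule now give the estimate. $\square$

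## 4. Recurrence of Characteristics

Let $F$ be the free group on the symbols $\theta_1,\dots,\theta_d$, with reduced length $|u|$. We use the following elementary facts. Pairwise commuting elements lie in a cyclic subgroup, and nontrivial elements have cyclic centralizers. A cyclic subgroup contains at most $2l+1$ elements of length at most $l$. Cyclically reduced conjugates of an element are rotations of each other.

Put $b=\lceil\log^2j\rceil$. Let $\omega^{(j)}$ be $\omega$ with all variables of level $j$ set to zero. Let $\mathcal G_j$ be the event that, for the maps given by $\omega^{(j)}$ and for every $|t|\le j^2$, the elements of
$$\{u\in F:\ |u|\le3b,\ |u(t)-t|\le2^{-j/2}\}$$
commute pairwise. Below, the meaning of "large $j$" may depend on $\bar c$ and $\sigma$.

**Lemma 3.** *For large $j$, the event $\mathcal G_j$ has probability at least $1-j^{-2}$.*

*Proof.* Suppose that two elements of this set do not commute. We extract from their orbits a system of approximate equations with more equations than free starting times.

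*Step 1: Graphs at different scales.* Let $X$ be the set of the at most $6b+1$ points of the two orbits. Put
$$j_s=\lceil\sqrt j\rceil\,b^s,\qquad0\le s\le s_*:=2\lceil\log_{5/4}(6b)\rceil.$$
For large $j$, we have $4j_{s_*}\le j$ and $10b(6b+1)^2\le j_0$. We can therefore choose $\eta_s\in[2^{-2j_s},2^{-j_s}]$ such that no distance between points of $X$ lies in $(\eta_s,2^{10b}\eta_s]$. Having distance at most $\eta_s$ is then an equivalence relation on $X$.

Let $\Gamma_s$ be the connected graph whose vertices are the equivalence classes and whose edges are the rays of the two orbits, labeled by their channels. Here two rays in the same channel are identified if their entry times are equivalent. By (5) and the choice of $\eta_s$, this holds if and only if their exit times are equivalent. Thus each vertex has at most one incoming and one outgoing edge with a given label. Consequently, reading labels embeds the fundamental group of every connected subgraph into $F$. We call the rank of this group the rank of the subgraph.

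There are label-preserving maps $\Gamma_{s+1}\to\Gamma_s$. A connected subgraph has rank at least two exactly when two closed paths at one vertex read noncommuting words. This property holds for every $\Gamma_s$, and it passes to images.

We also need a shadowing estimate. Let $t'$ be within $\epsilon\ge\eta_s$ of a point of a vertex, and follow a path of length $l$ from that vertex. The error obeys $\epsilon_{i+1}\le2(\epsilon_i+\eta_s)$. Hence

$$\text{the orbit of }t'\text{ stays within }3\cdot2^l\epsilon\text{ of all points of the corresponding vertices.}\tag{8}$$

*Step 2: Selection of paths.* Call an edge of a subgraph $Z\subset\Gamma_{s+1}$ *single in* $Z$ if no other edge of $Z$ has the same image in $\Gamma_s$. We claim that some $\Gamma_{s+1}$ contains $r\in\{1,2\}$ vertices and paths $\gamma_1,\dots,\gamma_{r+1}$ with these properties:

- Each path begins and ends among these vertices and has length at most $12b$.
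- Each $\gamma_l$ passes exactly once through an edge $f_l$ that lies on no earlier path and is single in $\gamma_1\cup\dots\cup\gamma_l$.

Let $N_s$ be the least number of edges of a connected subgraph of $\Gamma_s$ of rank at least two. Then $2\le N_0\le\dots\le N_{s_*}\le6b$. By the choice of $s_*$, there is an $s$ with $N_s>\frac45N$, where $N=N_{s+2}$. Let $Y\subset\Gamma_{s+2}$ be a minimal subgraph, and let $Y'$ be its image in $\Gamma_{s+1}$. Each $Z\in\{Y,Y'\}$ has at most $N$ edges, and its image has more than $\frac45N$. Thus fewer than $\frac25N$ edges fail to be single in $Z$.

Every simple cycle $C\subset Z$ has an edge that is single in $C$. Otherwise its image has at most $N/2$ edges and hence rank at most one. The image is then a simple cycle around which $C$ winds $l\ge2$ times, so $C$ reads a word $g^l$. Let $x$ be a point of its initial vertex, and let $\eta$ be the threshold of the graph containing $Z$. Since $g$ is increasing, (8) gives
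$$|g(x)-x|\le|g^l(x)-x|\le3\cdot2^{6b}\eta.$$
By (8) and the gap above $\eta$, the vertex reached after reading $g$ is the initial vertex. This contradicts the simplicity of $C$.

Suppose first that some $Z\in\{Y,Y'\}$ has an edge $f$ that is single in $Z$ and is not a bridge. Take a simple cycle $\gamma_1$ in $Z\setminus f$. From a vertex of this cycle, take a closed path $\gamma_2$ of length at most $2N$ that uses $f$ once. This proves the claim with $r=1$.

Otherwise, the more than $\frac35N$ single edges of $Y$ are bridges. By minimality, $Y$ consists of two disjoint cycles $C,C'$ joined by a path containing these edges. Suppose the images of $C$ and $C'$ had a common vertex. Then the images of these edges would not be bridges of $Y'$, and one of them would be single in $Y'$. That is the first case. So the images are disjoint, and $C$, $C'$, and the joining path prove the claim with $r=2$.

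*Step 3: Probability.* Take $s$ from the claim and put $\epsilon=2^{-j_{s+1}}$. Replace the $r$ vertices by points of $\epsilon\mathbb Z$ within distance $\epsilon$. By (8), the words $u_l$ read along $\gamma_l$ satisfy

$$|u_l(x_l)-x_l'|\le2^{13b}\epsilon,\qquad l=1,\dots,r+1,\tag{9}$$

where $x_l,x_l'$ are among these $r$ grid points. The ray corresponding to $f_l$ is separated from the other rays of $u_1,\dots,u_l$ in its channel by at least $\eta_s-2^{14b}\epsilon\ge C_02^{-3j_s}$.

Apply Lemma 2 at level $3j_s<j$ to $u_1,\dots,u_l$, for each $l$. We obtain variables $\omega_{\lambda_1},\dots,\omega_{\lambda_{r+1}}$ such that, for all their values,

$$u_l(x_l)\text{ does not depend on }\omega_{\lambda_{l'}}\text{ for }l'>l,\qquad|\partial u_l(x_l)/\partial\omega_{\lambda_l}|\ge2^{-O(j_s\log j)}.\tag{10}$$

Now fix $s$, $r$, the words, the grid points, and the indices $\lambda_l$. Whether (10) holds depends only on the remaining variables. Integrating successively in $\omega_{\lambda_{r+1}},\dots,\omega_{\lambda_1}$ shows that (9) and (10) hold together with probability at most $\epsilon^{r+1}2^{O(j_s\log j)}$. For given $s$ and $r$, there are at most $\epsilon^{-r}2^{O(j_s)}$ choices of the fixed objects. The probability of failure is therefore at most
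$$\sum_{s<s_*}2^{-j_s(b-O(\log j))}\le j^{-2}.\qquad\square$$

Put $\Delta=2C_02^{-j}$. Two different indices of an orbit are *neighbors* if their points have distance at most $\Delta$. A reduced word is *crowded* at $t$ if it is empty, or if every index of its orbit for $\omega^{(j)}$ has a neighbor.

A *monotone* word is a word $\theta_{k_l}\cdots\theta_{k_1}$ or the inverse of such a word. In both cases, its *weight* is $\prod_{i<l}P(k_i,k_{i+1})$. For given length and sign, the weights sum to $d$. Cutting a monotone word into pieces can only increase the product of the weights.

**Lemma 4.** *Let $n$ be comparable to $j\log j$, let $\mathcal G_j$ hold, and let $t$ lie in a fixed bounded interval. Fix $\ell\le n$ and a division of $\{1,\dots,\ell\}$ into at most $Q$ intervals, each with a sign. For a word $u$ of length $\ell$ with these signs, let $W(u)$ be the product of the weights of its pieces. Then, uniformly in these choices,*
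$$\sum_{u\text{ crowded at }t}W(u)^{1/2}\le d^Qe^{\delta n/2+o(n)}.$$

*Proof.* Call a time $x$ *periodic* if $|g(x)-x|\le2^b\Delta$ for some nontrivial cyclically reduced $g$ with $|g|\le b$. For $|x|\le j^2$ and large $j$, the event $\mathcal G_j$ has two consequences.

(a) For each $x'$, at most $4b+1$ elements $u$ with $|u|\le b$ satisfy $|u(x)-x'|\le3\Delta$. Indeed, if $u_0$ is one of them, all the elements $u_0^{-1}u$ move $x$ by at most $6\cdot2^b\Delta$. Hence they commute.

(b) Only $O(b^3)$ elements $u$ with $|u|\le b$ make $u(x)$ periodic. Indeed, $u^{-1}gu$ moves $x$ by at most $4^b\Delta$, so it has at most $6b+1$ possible values. For each value there are at most $b$ choices of $g$. These data determine $u$ up to a cyclic centralizer, which leaves at most $4b+1$ choices.

Cut the letters of a crowded word into at most $n/b+1$ blocks $(i_0,i_3]$ of length at most $b$. In each block, let $i_1$ be the last index whose point is periodic, with $i_1=i_0$ if there is none. Let $i_2$ be the last index in $(i_1,i_3]$ that has an earlier neighbor, with $i_2=i_1$ if there is none.

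No two indices $i<i'$ in $(i_1,i_3]$ are neighbors. Otherwise, write the subword between them as $h^{-1}gh$ with $g$ cyclically reduced. Then $t_{i+|h|}$ would be periodic. It follows that an earlier neighbor of $i_2>i_1$ has index at most $i_1$. It also follows that, if $i_2<i_3$, the index $i_2+1$ has a neighbor beyond $i_3$.

Fix $i_1$ and $i_2$ in every block. Since $b/\log n\to\infty$, there are $e^{o(n)}$ ways to do so. Cut the monotone pieces further at all indices $i_0$ and $i_2$. Then $W\le W_1W_2$, where $W_1$ collects the pieces in the parts $(i_0,i_2]$ and $W_2$ those in the parts $(i_2,i_3]$. There are at most $Q+o(n)$ pieces.

We sum $W_2$ by choosing the letters in increasing order. Given the earlier letters, a part $(i_0,i_2]$ has $O(nb^4)$ possibilities, by (b) and (a). Each remaining piece contributes at most $d$. Hence $\sum W_2\le d^Qe^{o(n)}$.

We sum $W_1$ by choosing the letters in decreasing order. First specify $t_\ell$ on a grid of mesh $\Delta e^{-\delta n}$. There are $e^{\delta n+o(n)}$ choices, because $2^j=e^{o(n)}$. The later letters then determine the later orbit points up to an error $\Delta$. By (a), a part $(i_2,i_3]$ has $O(nb)$ possibilities, including the $2d$ choices of its first letter. Hence $\sum W_1\le d^Qe^{\delta n+o(n)}$.

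The Cauchy–Schwarz inequality completes the proof. $\square$

## 5. Decay for the Case of High Frequencies

We write $\|\cdot\|_{\rm ess}$ for the distance to the compact operators. Let $I$ be a bounded interval, and let $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$. We show that there is $M_0$, independent of $\chi$, $\bar c$, and $\sigma$, such that

$$\|\mathcal U^M\chi\|_{\rm ess}\le\varrho^{M/2}\quad\text{almost surely, for every }M\ge M_0.\tag{11}$$

Put $B=\chi(\mathcal U^*)^M\mathcal U^M\chi$. Let $e_{\xi,k}$, with $\xi\in\mathbb Z$ and $1\le k\le d$, be the Fourier basis of $L^2(I;\mathbb C^d)$. We treat the frequencies
$$Z_j=\{\xi\in\mathbb Z:\ j^{4j}\le|\xi|<(j+1)^{4(j+1)}\}$$
with the variables of level $j$. Let $n=2Mq$ be the least multiple of $2M$ with $n\ge20j\log j/|\log\varrho|$. By (7),

$$\varrho^{n/4}\le j^{-5j},\qquad\Lambda:=ne^{\delta n}\le j^{(1/5+o(1))j}.\tag{12}$$

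Expanding with (6), we obtain

$$\sum_k\langle B^qe_{\xi,k},e_{\xi,k}\rangle=\frac1{|I|}\int_I\sum_uA_u(t)\,e^{2\pi\mathrm i\,\xi(u(t)-t)/|I|}\,dt.\tag{13}$$

Here $u$ ranges over the $d^n$ unreduced words consisting of $2q$ monotone runs of length $M$ with alternating signs. The amplitude $A_u$ is zero or a product of $O(n)$ factors. These are values of $\chi$, of $(\theta_k^{-1})'$, and of entries of $S$ and $S^\top S$ at orbit points. The quotients in (7) telescope along each run, so

$$|A_u(t)|\le C^q\varrho^n\prod_{\text{runs}}(\text{weight of the run})^{1/2},\tag{14}$$

where $C$ is independent of $M$, $\chi$, $\bar c$, and $\sigma$.

Condition on $\omega^{(j)}$, assume $\mathcal G_j$, and fix $t\in I$. We split the sum according to the reduced form $\bar u$ of $u$.

**Crowded words.** Reduce $u$ run by run, and record how many letters of each run cancel against earlier ones. There are at most $(M+1)^{2q}$ such records. For a fixed record, the surviving letters form at most $2q$ monotone pieces. The canceled letters form at most $4q$ pairs of mutually inverse monotone pieces, since each pair either exhausts an earlier run or ends the cancellation of the current one.

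The two pieces of a pair have the same weight. In (14) they contribute this weight to the first power, and its sum is at most $d$. Lemma 4, applied to the surviving pieces, gives

$$\sum_{\bar u\text{ crowded}}|A_u(t)|\le\big(C(M+1)^2d^6\big)^q\varrho^ne^{\delta n/2+o(n)}\le\varrho^{3n/4}\tag{15}$$

for large $j$. Here $M_0$ is chosen so that $C(M+1)^2d^6\le\varrho^{-M/4}$ for all $M\ge M_0$.

**The other words.** If $\bar u$ is not crowded, some index of its orbit has no neighbor. Take a ray adjacent to that index. Since $\bar u$ is reduced, the corresponding end of any other ray in the same channel has a different index. By (5), the entry times differ by at least $\Delta/2$. Lemma 2 therefore provides a variable $\omega_\lambda$ of level $j$ such that $\Phi(\omega_\lambda):=u(t)=\bar u(t)$ satisfies
$$|\Phi'|\ge j^{-(6/5+o(1))j}$$
for all values of the variables of level $j$.

All derivatives of $\theta_k^{\pm1}$ of positive order in $(t,\omega_\lambda)$ are bounded uniformly in $\lambda$ and $\omega$. Differentiate $t_i=g_i(t_{i-1})$ exactly $l$ times in $\omega_\lambda$. The $l$th derivative of $t_{i-1}$ is multiplied by at most $e^\delta$. By induction on $l$, the other terms are $O(\Lambda^{2l-2})$. Hence
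$$|\partial^l_{\omega_\lambda}t_i|\le C_l\Lambda^{2l-1},\qquad|\partial^l_{\omega_\lambda}A_u|\le C_lC^n\Lambda^{3l}.$$

We integrate by parts $R$ times against the smooth, compactly supported density of $\omega_\lambda$. For $\xi\in Z_j$, the conditional expectation of the term of $u$ in (13) is at most
$$C_RC^n\Big(\frac{\Lambda^3}{|\xi|\min\{1,\inf|\Phi'|\}^2}\Big)^R\le C_RC^nj^{-Rj/2}$$
in modulus, where $C$ does not depend on $R$. Since $n=O(j\log j)$, a sufficiently large fixed $R$ makes the sum over all $d^n$ words at most $\varrho^n$.

**Summation.** The event $\mathcal G_j$ depends only on $\omega^{(j)}$. Combining the two cases with (12), we obtain
$$\mathbb E\Big[1_{\mathcal G_j}\sum_{\xi\in Z_j}\sum_k\varrho^{-n/2}\langle B^qe_{\xi,k},e_{\xi,k}\rangle\Big]\le2|Z_j|\varrho^{n/4}\le j^{-(1-o(1))j}.$$
The right-hand side is summable. By Lemma 3 and the Borel–Cantelli lemma, almost surely $\mathcal G_j$ holds for all large $j$.

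Let $\Pi$ be the spectral projection of $B$ for $[\varrho^M,\infty)$. Since $\Pi\le\varrho^{-Mq}B^q$ for every $q$, we conclude that $\sum_{\xi,k}\langle\Pi e_{\xi,k},e_{\xi,k}\rangle<\infty$ almost surely. Thus $\Pi$ has finite rank, which proves (11). Taking countably many cutoffs, we may assume that (11) holds for all $M\ge M_0$ with $\chi=1$ on any given bounded interval.

We return to the principal system, started at time $t_0$. Its entering signals are $z=\sum_{M\ge0}\mathcal U^Mz^0$. Here $z^0$ comes directly from the initial data and is supported in $[t_0,t_0+\tau_+]$. The state at a time $t>t_0+\tau_+$ is a bounded linear function of $z|_{[t-\tau_+,t]}$. Only finitely many $M$ contribute to this restriction, and they satisfy $M\ge(t-t_0)/\tau_+-2$. We sum (11) over these $M$ and apply Lemma 1(i). Finally, the map $y\mapsto z^\pm$ has a uniformly bounded left inverse modulo constant displacements. This proves the following result.

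**Theorem 2.** *Let $E(t,t_0)$ be the evolution operator of (1), (2) on $\mathcal H$ with $v=-\partial_tw(\nu_0)$. There are $C,\alpha,T_*>0$, independent of $\bar c$ and $\sigma$, such that under Assumption 1, almost surely*
$$\|E(t,t_0)\|_{\rm ess}\le Ce^{-\alpha(t-t_0)}\qquad\text{whenever }t-t_0\ge T_*.$$

## 6. Exact Controllability

Choose $T''\ge T_*$ with $Ce^{-\alpha T''}<1$, and put $T'=2m\tau_++1$ and $T=T'+T''$. Let $\mathcal R$ be the space of states reachable from rest on $[0,T]$. We have to show that $\mathcal R=\mathcal H$ almost surely.

Let $E_+=E(T,T')$. Let $E_-$ be the backward evolution from $T$ to $T'$ with $v=+\partial_tw(\nu_0)$. The reversed loading $c(-t,x)$ is again of the form (2), so almost surely $\|E_+E_-\|_{\rm ess}<1$.

Given $y\in\mathcal H$, take the backward solution from $y$ and subtract the forward solution from $E_-y$. The difference starts from rest at $T'$, has an $L^2$ control, and ends at $(\mathrm{Id}-E_+E_-)y$. This operator is Fredholm. Hence the states reachable with controls supported in $[T',T]$ form a closed subspace with a finite-dimensional orthogonal complement $\mathcal N$. The space $\mathcal N$ depends only on the loading on $[T',T]$. Moreover, $\mathcal R$ is closed and $\mathcal R^\perp\subset\mathcal N$.

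In the autonomous case, one would now look for an eigenfunction in $\mathcal R^\perp$. Here we vary the loading on $(0,T')$ instead. For the rest of the section, $\gamma=0$.

Let $0\ne p\in\mathcal R^\perp$. Let $y^f$ be the solution from rest with $v=0$ and a source $f\in L^2((0,T)\times G)$ in (1a). There is $\varphi\in L^2((0,T)\times G)$ such that
$$\langle p,y^f(T)\rangle=\iint\varphi f\qquad\text{for all }f.$$
Let $\zeta$ be smooth on each string and compactly supported in $0<t<T$. Suppose it satisfies (1b), and (1c) at the nodes other than $\nu_0$. Then $\zeta$ is a solution with some source and some control, and its final state is zero. Since $p\perp\mathcal R$,

$$\iint\varphi\,\big(\partial_{tt}\zeta-\partial_x(c\,\partial_x\zeta)\big)=0.\tag{16}$$

Let $D(t,x)$ be the latest time at which a broken characteristic can leave $\nu_0$ and arrive at $(t,x)$. At a node, this is a maximum over the finitely many simple paths from $\nu_0$. The function $D$ is continuous, increases strictly in $t$, does not decrease along characteristics, and satisfies $t-m\tau_+\le D\le t$.

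On a string, we have $D=\max\{D^+,D^-\}$. Here $D^\pm(t,x)$ is the value of $D$ at the start of the ray through $(t,x)$ with direction $\pm$. Along such a ray, $D^\pm$ is constant and $D^\mp$ increases strictly. Define the open set
$$O=\{(t,x):\ x\text{ is not a node},\ 0<D<m\tau_++1,\ D^+\ne D^-\}\subset(0,T')\times G.$$
At a point of $O$, we call the direction with the larger value *dominant*.

**Lemma 5.** *The function $D$ takes infinitely many values on $O\cap\operatorname{supp}\partial_x\varphi$.*

*Proof.* Suppose it takes only finitely many. Remove the corresponding level sets from $O$, and call the rest $O'$. On $O'$ we have $\partial_x\varphi=0$. By (16), $\varphi$ is locally an affine function of $t$ there. We show that it vanishes.

Define $t_\nu(s)$ by $D(t_\nu(s),\nu)=s$. For each $s$ and each $\nu\ne\nu_0$, there is a channel $k(\nu)$ from some node $\nu'$ to $\nu$ with $\theta_{k(\nu)}(t_{\nu'}(s))=t_\nu(s)$. These channels form a tree rooted at $\nu_0$. There are finitely many trees, and each is valid on a closed set of $s$. Hence the open intervals on which one tree is valid have a dense union. Fix such an interval $J\subset(0,m\tau_++1)$ that contains no removed value. For $s\in J$, the tree rays satisfy $D^+=D^-$ at their terminal nodes. Their interiors therefore lie in $O'$ and have the dominant direction.

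Each point of $O'\cap\{D\in J\}$ is joined to some point $(t_\nu(s),\nu)$ by a characteristic segment in $O'$ with the dominant direction. We show by induction along the tree that $\varphi=0$ on these segments. Let the segment leave $\nu$ through the end $e'$. Dominance is strict at the starting point, so $\varphi=g(t)$ is affine on a one-sided neighborhood of that point.

If $\nu=\nu_0$, take $\zeta$ supported in this neighborhood, with $\zeta=0$ and $c\,\partial_{e'}\zeta=h(t)$ at the node. Here $h$ is an arbitrary test function near $t_\nu(s)$. Then (16) gives $\int gh=0$.

If $\nu\ne\nu_0$, let $e$ be the end through which $k(\nu)$ arrives. We have $e\ne e'$, because $D^+=D^-$ at $e$. By induction, $\varphi=0$ on a one-sided neighborhood in $e$. Extend $\zeta$ into that neighborhood with $c\,\partial_e\zeta=-h$ at the node. Then $\zeta$ is admissible in (16), and again $\int gh=0$.

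Thus $g=0$ in both cases. Being locally affine, $\varphi$ vanishes along the whole segment.

By continuity and the density of the intervals $J$, we have $\varphi=0$ on $O'$. This set contains almost every point of $(m\tau_+,m\tau_++1)\times G$. Let $w$ be the uncontrolled solution with final state $p$. Let $h(t)$ be smooth and pass from $0$ to $1$ within this time interval. The function $hw$ has the source $h''w+2h'\partial_tw$, so
$$\|p\|^2=\iint\varphi\,(h''w+2h'\partial_tw)=0.$$
This is a contradiction. $\square$

Let $w^v$ and $y^v$ denote the solution from rest with control $v$. Take $X\in O$, and let $v$ be a smooth bump of width $\eta$ that attains its maximum $1$ at $D(X)$. We claim that $\partial_xw^v(X)\ne0$ for small $\eta$.

For small $\eta$, only broken characteristics leaving $\nu_0$ exactly at time $D(X)$ contribute to the principal solution at $X$. Along them $D$ is constant. They therefore visit no point of $G$ twice, are never reflected, and arrive in the dominant direction. By (4), all their amplitudes are positive. Lemma 1(ii) and $\partial_xw=(z^--z^+)/(2a^{3/2})$ prove the claim. By finite speed of propagation, we also have $w^v=0$ where $D<\min\operatorname{supp}v$.

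Let $r=\dim\mathcal N$. By Lemma 5, there are $X_1,\dots,X_r\in O\cap\operatorname{supp}\partial_x\varphi$ with $D(X_1)<\dots<D(X_r)$. Choose narrow bumps $v_l$ such that $\partial_xw^{v_l}(X_l)\ne0$ and $w^{v_l}$ vanishes near $X_1,\dots,X_{l-1}$. By continuity, they can be taken from a fixed countable family. The distributions
$$\Psi_l=\partial_xw^{v_l}\,\partial_x\varphi,\qquad l=1,\dots,r,$$
are then linearly independent on the open strings for $0<t<T'$.

They remain independent when tested only against the bumps $\psi_\lambda$ supported in $0<t<T'$. Indeed, each $\Psi_l$ belongs to $L^2+\partial_xL^2$. For a test function $\zeta$, the sums $\sum_{l\in\mathbb Z^2}\zeta(2^{-j}l)\psi(2^j\cdot-l)$ converge to $\zeta$ uniformly with bounded gradients, and hence weakly in $H^1$.

Now put $F_l(\omega,p)=\langle p,y^{v_l}(T)\rangle$. Differentiating (1a) gives
$$\frac{\partial F_l}{\partial\omega_\lambda}=\sigma j^{-j}\iint\varphi\,\partial_x(\psi_\lambda\partial_xw^{v_l})=-\sigma j^{-j}\langle\Psi_l,\psi_\lambda\rangle.$$
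We have thus shown the following. If $\mathcal R\ne\mathcal H$, there are a unit vector $p\in\mathcal N$, controls $v_1,\dots,v_r$ from the countable family, and $r$ variables $\omega'$ whose bumps are supported in $0<t<T'$, such that

$$F_1=\dots=F_r=0,\qquad\det(\partial F/\partial\omega')\ne0.\tag{17}$$

Fix one of the countably many choices of $r$, of the controls, and of these variables. Fix also the values of all other variables. This fixes $\mathcal N$, and we may assume $\dim\mathcal N=r$. By the implicit function theorem, the pairs $(\omega',p)$ satisfying (17) form a $C^1$ manifold of dimension $r-1$, the dimension of the unit sphere of $\mathcal N$. Its projection to $(-1,1)^r$ has measure zero.

The events involved are measurable, since solutions depend continuously on $\omega$. Fubini's theorem and a countable union show that $\mathcal R=\mathcal H$ almost surely. This proves Theorem 1. $\square$

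**Corollary 1.** *For almost every loading in Theorem 1, there is $L_0>0$, depending on the loading, with the following property. The network remains exactly controllable on $[0,T]$ if terms $f_i(\partial_tw_i)$ with Lipschitz constants at most $L_0$ are added to (1a).*

*Proof.* Fix the initial state, the target, and a bounded right inverse of $v\mapsto y^v(T)$. Given $\tilde w$, use this inverse to steer the linear system with source $-f_i(\partial_t\tilde w_i)$ to the target. The resulting map on $C([0,T];\mathcal H)$ has Lipschitz constant $O(L_0)$, so it has a fixed point for small $L_0$. $\square$

**Remark 1.** The control cost depends on the loading, and we do not claim that the controllable loadings form an open set. Theorem 2 does not assert stability, since the time variation may amplify finitely many modes.

## 7. Time-Domain Decomposition in the Presence of a Single Control

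Let $c$ be smooth, positive, and $\tau$-periodic, and let (1) be exactly controllable on $[0,\tau]$. On every network there are such loadings arbitrarily close to $c^0$. Indeed, apply Theorem 1 with $\bar c=c^0$. Multiply the random series by a cutoff that equals one on $[0,T]$ and is supported in $(-\frac12,T+\frac12)$, and continue with period $\tau=T+1$.

Put $T_k=k\tau$, and let $y(0)$, $y_d\in L^2(0,T_{K+1};\mathcal H)$, and $\kappa,\mu>0$ be given. We minimize $\sum_{k=0}^KJ_k$ subject to (1), where
$$J_k=\frac12\int_{T_k}^{T_{k+1}}\kappa\|y-y_d\|_{\mathcal H}^2+\mu|v|^2\,dt.$$

We recall the method of [16, 17]. Let $\beta>0$ and
$$X=\big((\phi_{k,k+1})_{k=0}^{K-1},(\phi_{k,k-1})_{k=1}^K\big)\in\mathcal H^{2K}.$$
Write $y_k^-=y_k(T_k)$ and $y_k^+=y_k(T_{k+1})$. On each subinterval, solve the virtual control problem
$$\min_{y_k^-,\,v_k}\ J_k+\frac1{2\beta}\Big(\|y_k^+-\phi_{k,k+1}\|^2+\|y_k^--\phi_{k,k-1}\|^2\Big).$$
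For $k=0$, the initial state is fixed and the last term is omitted. For $k=K$, the term with $y_K^+$ is omitted. Define $p_k^\pm$ by
$$y_k^++\beta p_k^+=\phi_{k,k+1},\qquad y_k^--\beta p_k^-=\phi_{k,k-1},\qquad p_K^+=p_0^-=0.$$
The iteration is $X^{n+1}=(1-\varepsilon)\mathcal TX^n+\varepsilon X^n$, where $0\le\varepsilon<1$ and
$$\mathcal TX=\big((y_{k+1}^-+\beta p_{k+1}^-)_{k=0}^{K-1},\ (y_{k-1}^+-\beta p_{k-1}^+)_{k=1}^K\big).$$

The global minimizer and the multipliers of its continuity conditions give a fixed point $X^*$. Since $\mathcal T$ is affine, we may pass to the errors, for which $y_d=0$ and $y(0)=0$. Let $Q_k$ be the bilinear form of $2J_k$. The optimality condition is

$$Q_k(y_k,\hat y)=\langle p_k^+,\hat y^+\rangle-\langle p_k^-,\hat y^-\rangle\tag{18}$$

for all admissible controlled trajectories $\hat y$. Taking $\hat y=y_k$ gives the identities of [16, 17],
$$\|X\|^2=\mathcal E+\mathcal F,\qquad\|\mathcal TX\|^2=\mathcal E-\mathcal F,\qquad\mathcal F=2\beta\sum_kQ_k(y_k,y_k).$$
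Here $\mathcal E$ is the sum of $\|y_k^\pm\|^2+\beta^2\|p_k^\pm\|^2$ over both sides of the interior break points.

Reversibility gives $\|y_k^\pm\|^2\le CQ_k(y_k,y_k)$. By exact controllability, there is a trajectory with $\hat y^-=0$, $\hat y^+=p_k^+$, and $Q_k(\hat y,\hat y)\le C\|p_k^+\|^2$. Inserting it into (18) yields $\|p_k^+\|^2\le CQ_k(y_k,y_k)$. The uncontrolled trajectory starting from $p_k^-$ then gives the same bound for $p_k^-$. By periodicity, the constants do not depend on $k$. Hence $\mathcal E\le C'\mathcal F$ with $C'>1$ independent of $K$, and
$$\|\mathcal TX\|^2\le\frac{C'-1}{C'+1}\|X\|^2.$$

**Theorem 3.** *Let $c$ be a $\tau$-periodic loading as above, and let $\kappa,\mu,\beta>0$. There is $\vartheta<1$, independent of $K$ and of the data, such that for all $\varepsilon\in[0,1)$ and all $X^0$,*
$$\|X^n-X^*\|\le\big(\varepsilon+(1-\varepsilon)\vartheta\big)^n\|X^0-X^*\|.$$
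*The $L^2$ errors of the states and of the control are at most $C\|X^n-X^*\|$, with $C$ independent of $K$.*

## 8. Conclusion

For almost every loading of the form (2) near a static one, a single nodal force exactly controls any finite connected network of linear strings. The control time is independent of the size of the variation. The obstructions caused by cycles and clamped ends thus do not persist under small random time-variations. For periodic controllable loadings, one control also suffices for time-domain decomposition to converge at a rate that is uniform in the horizon. The minimal control time, the growth of the cost as $\sigma\to0$, rapidly varying background loads, and large nonlinearities remain open.

## References

[1] K. Ammari, A. Duca, R. Joly, and K. Le Balc'h. *The Graph Geometric Control Condition.* arXiv:2503.18864.

[2] S. A. Avdonin and J. K. Edward. *Exact controllability for wave equation on general quantum graphs with non-smooth controls.* arXiv:2301.10269.

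[3] S. A. Avdonin and S. A. Ivanov. *Families of Exponentials.* Cambridge University Press, 1995.

[4] C. Bordenave. "A new proof of Friedman's second eigenvalue theorem and its extension to random lifts." In: *Annales Scientifiques de l'École Normale Supérieure* 53 (2020).

[5] J. Bourgain and A. Yehudayoff. "Expansion in $SL_2(\mathbb R)$ and monotone expanders." In: *Geometric and Functional Analysis* 23 (2013).

[6] A. Broder and E. Shamir. "On the second eigenvalue of random regular graphs." In: *28th Symposium on Foundations of Computer Science.* 1987.

[7] C. Castro. "Exact controllability of the 1-D wave equation from a moving interior point." In: *ESAIM: Control, Optimisation and Calculus of Variations* 19 (2013).

[8] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti. *Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems.* arXiv:2310.04088.

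[9] J.-M. Coron and H.-M. Nguyen. *On the optimal controllability time for linear hyperbolic systems with time-dependent coefficients.* Preprint, 2021.

[10] R. Dáger and E. Zuazua. *Wave Propagation, Observation and Control in 1-d Flexible Multi-structures.* Springer, 2006.

[11] J. DeWitt and D. Dolgopyat. *Conservative Coexpanding on Average Diffeomorphisms.* arXiv:2503.06855.

[12] L. Gossart. *Flat trace statistics of the transfer operator of a random partially expanding map.* arXiv:1902.00270.

[13] U. Haagerup. "An example of a non nuclear $C^*$-algebra, which has the metric approximation property." In: *Inventiones Mathematicae* 50 (1979).

[14] V. Yu. Kaloshin and B. R. Hunt. "Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I." In: *Annals of Mathematics* 165 (2007).

[15] T. Kottos and U. Smilansky. "Periodic orbit theory and spectral statistics for quantum graphs." In: *Annals of Physics* 274 (1999).

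[16] R. Krug, G. Leugering, A. Martin, M. Schmidt, and D. Weninger. "Time-domain decomposition for optimal control problems governed by semilinear hyperbolic systems." In: *SIAM Journal on Control and Optimization* 59 (2021).

[17] J. E. Lagnese and G. Leugering. "Time-domain decomposition of optimal control problems for the wave equation." In: *Systems & Control Letters* 48 (2003).

[18] J. E. Lagnese, G. Leugering, and E. J. P. G. Schmidt. *Modeling, Analysis and Control of Dynamic Elastic Multi-Link Structures.* Birkhäuser, 1994.

[19] G. Leugering and E. Zuazua. "On exact controllability of generic trees." In: *ESAIM: Proceedings* 8 (2000).

[20] S. Mohanty, R. O'Donnell, and P. Paredes. "Explicit near-Ramanujan graphs of every degree." In: *52nd ACM Symposium on Theory of Computing.* 2020.

[21] A. F. Neves, H. S. Ribeiro, and O. Lopes. "On the spectrum of evolution operators generated by hyperbolic systems." In: *Journal of Functional Analysis* 67 (1986).

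[22] D. L. Russell. "Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions." In: *SIAM Review* 20 (1978).

[23] E. J. P. G. Schmidt. "On the modelling and exact controllability of networks of vibrating strings." In: *SIAM Journal on Control and Optimization* 30 (1992).

[24] J. R. Stallings. "Topology of finite graphs." In: *Inventiones Mathematicae* 71 (1983).
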